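# The optimal convergence order for bound-constrained equations with exact gradients and approximate Jacobians under a local error bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

The affine scaling Levenberg–Marquardt method of Zhu uses the residual $H$, the exact gradient of $\frac12\|H\|^2$ and an approximate Jacobian. We determine the best local convergence order that this information permits when the Jacobian is Lipschitz continuous and an error bound holds on the feasible box. Suppose that the Jacobian has rank $r$ at the limit and is known up to an error $O(\|H\|^a)$, $0\le a\le1$. Then the optimal R-order per evaluation among deterministic methods is $\max\{1+a,\rho_r\}$, where $\rho_r>1$ solves $\rho^{r-1}(\rho-1)=1$. A strictly interior method with convex subproblems attains this order without knowing $a$ or $r$, also at nonisolated and boundary solutions. The matching lower bound allows unlimited memory and computation. We also show that at interior solutions Zhu's own iteration has worst-case order exactly $2a$ if $a>1/2$, and can converge only linearly if $a\le1/2$.

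*MSC:* 65H10; 65K05; 65Y20; 90C30

*Keywords:* Levenberg–Marquardt method; Approximate Jacobian; Error bounds; Optimal order; Lower bound

## 1. Introduction

This paper concerns the speed at which one can solve

$$H(x)=0,\qquad x\in\Omega=\{x\in\mathbb R^n\mid l\le x\le u\},\tag{1.1}$$

where $H$ takes values in $\mathbb R^m$, the bounds may be infinite, and $\operatorname{int}(\Omega)\neq\emptyset$. The solution set is denoted by $X^*$, and its points need not be isolated. We write $h=\frac12\|H\|^2$ for the merit function, $V(x)$ for the Jacobian, and $g(x)=V(x)^{\mathrm T}H(x)$ for the gradient of $h$.

With exact Jacobians, Levenberg–Marquardt methods converge quadratically under a local error bound. This was shown by Yamashita and Fukushima [12] and Fan and Yuan [5], and for convex constraints by Kanzow et al. [8]; see also [10]. Zhu [14] proposed an interior method for (1.1) whose direction solves

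$$(M_k^{\mathrm T}M_k+\nu_kD_k^2)\,d_k=-g(x_k),\qquad \nu_k=\eta\|g(x_k)\|,\tag{1.2}$$

with the scaling matrix $D_k$ of Coleman and Li [4]. Here $M_k$ only approximates $V(x_k)$, while the right-hand side is exact. This is a natural division of effort, because the gradient costs one adjoint product and the Jacobian may cost many. It differs from settings such as [1], where the gradient is also inexact. Zhu derives the order $3/2$ for $M_k=V(x_k)$ and remarks that the rate depends on the quality of the approximation, but does not quantify this dependence.

We ask how far the order can be improved by any method that uses the same information. One *evaluation* at $z\in\Omega$ returns $H(z)$, $g(z)$ and a matrix $M(z)$ with

$$\|M(z)-V(z)\|=O(\|H(z)\|^a),\qquad 0\le a\le1 .$$

The case $a=0$ includes $M=0$, that is, no matrix at all. We assume a local error bound on $\Omega$ and a Lipschitz continuous Jacobian. Let $\rho_r$ be the root in $(1,2]$ of

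$$\rho^{r-1}(\rho-1)=1.\tag{1.3}$$

These roots decrease with $r$: $\rho_1=2$, $\rho_2=1.618\ldots$, $\rho_3=1.465\ldots$, and $\rho_r-1\sim(\log r)/r$. We prove three results.

1. The algorithm of Section 2 converges locally with R-order at least $\max\{1+a,\rho_r\}$ per evaluation, where $r$ is the rank of the Jacobian at the limit (Theorem 3.5).
2. No deterministic method guarantees a higher order at the points it evaluates (Theorem 4.1).
3. At interior solutions, iteration (1.2) has worst-case order exactly $2a$ for $a>1/2$, and need not be superlinear for $a\le1/2$ (Theorems 5.1 and 5.2).

In particular, the order $3/2$ can be guaranteed by a deterministic method if and only if $r\le2$ or $a\ge1/2$. Iteration (1.2) needs $a\ge3/4$, even when $r=1$.

The closest earlier results concern secant and bundle methods. For nonsingular square systems, the sequential secant method has R-order at least $\rho_{n+1}$ when its steps are uniformly independent [11]. Jankowska [7] studied its optimality among iterations that use function values. Griewank, Schlenkrich and Walther [6] obtained the order $\rho_{n+1}$ for nonsingular systems without an independence assumption, and the idea that adjoint products make that assumption unnecessary is theirs. Under an error bound, the bundle method of Charisopoulos and Davis [3], applied to $\|H\|$, squares the error within $n$ evaluations. This corresponds to the order $2^{1/n}$, and their model, like ours, is built from linear equations supplied by past gradients.

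Our order $\rho_r$ exceeds $\rho_{n+1}$ even for nonsingular systems, and it exceeds $2^{1/n}$ for $n\ge2$. It depends only on the rank, and it holds at the boundary of $\Omega$. The proof uses a determinant potential of the kind familiar from adaptive regression [9]. The lower bound follows the adversary approach of Brent, Winograd and Wolfe [2] for scalar equations. Lower bounds for the global phase with exact Jacobians, a different question, are given in [13].

Section 2 states the algorithm and Section 3 establishes its order. Section 4 contains the lower bound, and Section 5 treats iteration (1.2).

*Notations*: $\|\cdot\|$ is the Euclidean norm or the induced operator norm, and $\mathscr B_R(x)$ is the closed ball of radius $R$ about $x$. The evaluated points are $z_0,z_1,\ldots$. We speak of R-order at least $p$ if $\|H(z_k)\|\le\exp(-\mu p^k)$ for some $\mu>0$ and all large $k$.

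## 2. Algorithm

For an evaluated point $z_j$ that is not a solution, put

$$y_j=H(z_j),\qquad \sigma_j=\|y_j\|,\qquad v_j=y_j/\sigma_j,\qquad g_j=g(z_j).$$

Let $x_k$ be a point of smallest residual among $z_0,\ldots,z_k$, and let $e_k=\|H(x_k)\|$.

The gradient $g_j$ reveals one combination of the rows of the Jacobian, namely $v_j^{\mathrm T}V(z_j)$. Later iterates stay within a distance of about $\sigma_j$ from $z_j$, so this row remains valid with an error of about $\sigma_j$. We weight each row by the reciprocal of this error and define

$$q_k(d)=\Bigg(\|d\|^2+\frac1{(k+1)^{6}}\sum_{j=0}^k\frac{\big(y_j^{\mathrm T}H(x_k)+g_j^{\mathrm T}d\big)^2}{\sigma_j^4}\Bigg)^{1/2}.\tag{2.1}$$

Observe that

$$\frac{y_j^{\mathrm T}H(x_k)+g_j^{\mathrm T}d}{\sigma_j^2}=\frac{v_j^{\mathrm T}\big(H(x_k)+V(z_j)d\big)}{\sigma_j}.\tag{2.2}$$

**Algorithm**

**Initialization step**

Evaluate a point $z_0\in\operatorname{int}(\Omega)$. Put $x_0=z_0$ and $k=0$.

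**Main step**

1. If $e_k=0$, stop.
2. Put
$$\Delta_k=\max\Big\{(k+1)e_k,\ \min_{x_k+d\in\Omega}q_k(d)\Big\},\qquad \mathscr C_k=\{d\mid x_k+d\in\Omega,\ q_k(d)\le\Delta_k\}.$$
3. Let $d_k$ minimize, over $\mathscr C_k$, either $q_k(d)$ (rule I) or $\|H(x_k)+M(x_k)d\|$ (rule II).
4. Put $s_k=d_k/(1+e_k)$ and evaluate $z_{k+1}=x_k+s_k$.
5. If $\sigma_{k+1}<e_k$, accept the point and put $x_{k+1}=z_{k+1}$. Otherwise reject it and put $x_{k+1}=x_k$. Increase $k$ by one and return to step 1.

**Remark 1.** Each iteration makes one evaluation. All evaluated points are interior, since $x_k\in\operatorname{int}(\Omega)$, $x_k+d_k\in\Omega$ and $1/(1+e_k)<1$. The algorithm uses neither $a$, nor $r$, nor any constant of the problem.

**Remark 2.** The sum in (2.1) can be kept in three matrices of fixed size by rank-one updates. When no bound is active, rule I requires one positive definite linear system. Rule II is a Gauss–Newton step in an ellipsoidal trust region determined by the past gradients. With active bounds, both subproblems are convex programs.

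## 3. Convergence analysis

We use the following assumptions.

**Assumption (A1).** $H$ is continuous on $\Omega$. There are $x^*\in X^*$ and $R,L,\kappa>0$ such that, on $\mathscr N=\mathscr B_R(x^*)\cap\Omega$, the Jacobian $V$ exists and is $L$-Lipschitz, and

$$\operatorname{dist}(x,X^*)\le\kappa\|H(x)\|.$$

**Assumption (A2).** There are $a\in[0,1]$ and $c_M\ge0$ such that $\|M(x)-V(x)\|\le c_M\|H(x)\|^a$ on $\mathscr N$.

Although [14] is formulated for semismooth maps, its local analysis assumes a linearization error of at most $\tau_2\|x-x'\|^2$ for all nearby feasible pairs. For each unit vector $v$, this makes $v^{\mathrm T}H+\tau_2\|\cdot\|^2$ convex and $v^{\mathrm T}H-\tau_2\|\cdot\|^2$ concave. That assumption therefore already gives a Lipschitz Jacobian in the interior of the neighbourhood.

We decrease $R$ so that $\|H\|\le1$ on $\mathscr N$, and let $\Lambda$ bound $\|V\|$ there. For $x,x+d,z\in\mathscr N$,

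$$\|H(x+d)-H(x)-V(z)d\|\le L\big(\|x-z\|+\|d\|\big)\|d\|.\tag{3.1}$$

Let $\bar d_k$ be the vector from $x_k$ to a nearest solution. If $x_k\in\mathscr B_{R/2}(x^*)$, then $x_k+\bar d_k\in\mathscr N$ and $\|\bar d_k\|\le\kappa e_k$. In this section we consider runs that do not stop at a solution, so that every $e_k$ is positive.

**Lemma 3.1.** *Let (A1) hold. There are constants $K$ and $k_0$, depending only on $L$ and $\kappa$, with the following property. If $z_0,\ldots,z_k\in\mathscr B_{R/2}(x^*)$, then*

$$\|d_k\|\le\Delta_k\le K(k+1)e_k,$$

*and $\bar d_k\in\mathscr C_k$ provided that $k\ge k_0$.*

**Proof.** The first inequality follows from $\|d\|\le q_k(d)$. Put $K_i=\Delta_i/e_i$ and $S_k=\sum_{i<k}K_i$. We claim that

$$\|x_k-z_j\|\le S_k\sigma_j\qquad(0\le j\le k).\tag{3.2}$$

Indeed, $\|x_k-x_j\|\le\sum_{i=j}^{k-1}K_ie_i$, and $e_i\le\sigma_j$ for $i\ge j$. If $z_j\ne x_j$, then $z_j$ was rejected, so $\|z_j-x_j\|\le K_{j-1}e_{j-1}\le K_{j-1}\sigma_j$. This proves (3.2).

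Now $H(x_k+\bar d_k)=0$ and $\|\bar d_k\|\le\kappa e_k\le\kappa\sigma_j$. By (3.1) and (3.2), the quantity (2.2) at $d=\bar d_k$ has modulus at most $L\kappa(S_k+\kappa)e_k$. Hence

$$\frac{q_k(\bar d_k)}{e_k}\le T_k:=\kappa+\frac{L\kappa(S_k+\kappa)}{(k+1)^{5/2}},\qquad K_k\le\max\{k+1,T_k\}.\tag{3.3}$$

Fix an integer $k'\ge(2L\kappa)^2$. The recursion (3.3) bounds $K_0,\ldots,K_{k'}$ in terms of $L$ and $\kappa$. Choose $K$ larger than these bounds and than $\max\{1,2\kappa+2L\kappa^2\}$.

Let $k>k'$ and suppose that $K_i\le K(i+1)$ for $i<k$. Then $S_k\le Kk^2$, and

$$T_k\le\kappa+L\kappa^2+L\kappa K(k+1)^{-1/2}\le K.$$

Thus $K_k\le K(k+1)$, which completes the induction. If also $k\ge K$, then $q_k(\bar d_k)\le(k+1)e_k\le\Delta_k$, so $\bar d_k\in\mathscr C_k$. □

The next lemma says that a new residual is either very small or nearly orthogonal to the recent ones.

**Lemma 3.2.** *Let (A1) hold. There is $A\ge1$, depending only on $L,\kappa,\Lambda$, such that if $z_0,\ldots,z_k\in\mathscr B_{R/2}(x^*)$, then $\sigma_j\le A(j+1)e_j$ for $j\le k$, and*

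$$e_{j+1}\,|v_i^{\mathrm T}v_{j+1}|\le A(j+1)^5e_ie_j\qquad(0\le i\le j<k).\tag{3.4}$$

**Proof.** If $j=0$ or $z_j$ was accepted, then $\sigma_j=e_j$. Otherwise $e_j=e_{j-1}$, and

$$\sigma_j\le e_{j-1}+\Lambda\Delta_{j-1}\le(1+\Lambda Kj)e_j.$$

This proves the first assertion. For the second, write

$$y_{j+1}=\big[H(x_j)+V(z_i)d_j\big]+V(z_i)(s_j-d_j)+\big[H(x_j+s_j)-H(x_j)-V(z_i)s_j\big].$$

By (2.2) and $q_j(d_j)\le\Delta_j$, the inner product of the first term with $v_i$ has modulus at most $(j+1)^3\sigma_i\Delta_j$. The second term has norm at most $\Lambda e_j\Delta_j\le\Lambda\sigma_i\Delta_j$. By (3.1) and (3.2), the third has norm at most $LS_{j+1}\sigma_i\Delta_j$. Lemma 3.1 therefore gives

$$|v_i^{\mathrm T}y_{j+1}|\le K(1+\Lambda+LK)(j+1)^4\sigma_ie_j .$$

Since $e_{j+1}\le\sigma_{j+1}$ and $\sigma_i\le(1+\Lambda K)(j+1)e_i$, we obtain (3.4). □

A space of dimension $r$ has little room for nearly orthogonal vectors. The following lemma, which does not refer to the algorithm, converts this fact into the order $\rho_r$.

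**Lemma 3.3.** *Given $r\ge1$ and $A\ge1$, there is an integer $k_1\ge r$ with the following property. Let $1\ge e_0\ge e_1\ge\cdots>0$ be a finite or infinite sequence. Let $v_j\in\mathbb R^r$ satisfy $\frac12\le\|v_j\|\le1$ and the inequalities (3.4) for all available indices. Put $\lambda_k=\log(1/e_k)$, and let $\mu>0$ satisfy $\mu\rho_r^{r-1}\le\lambda_0$. If*

$$\lambda_k\ge\mu\rho_r^k+k^2\tag{3.5}$$

*holds for the indices $k\le k_1$, then it holds for all indices.*

**Proof.** Define

$$W_j=I+\sum_{i=0}^je_i^{-2}v_iv_i^{\mathrm T}.$$

We estimate $\det W_k$ from both sides for $k\ge r$.

For $v=v_{j+1}$, (3.4) gives

$$e_{j+1}^2\,v^{\mathrm T}W_jv\le e_{j+1}^2+A^2(j+1)^{11}e_j^2\le2A^2(j+1)^{11}e_j^2.$$

The Cauchy–Schwarz inequality gives $(v^{\mathrm T}W_jv)(v^{\mathrm T}W_j^{-1}v)\ge\|v\|^4\ge1/16$. Thus

$$\frac{\det W_{j+1}}{\det W_j}=1+\frac{v^{\mathrm T}W_j^{-1}v}{e_{j+1}^2}\ge\frac1{32A^2(j+1)^{11}e_j^2}.$$

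Since $\det W_0\ge1/(4e_0^2)$, it follows that

$$\det W_k\ge\frac{(32A^2k^{11})^{-k}}{4e_0^2}\prod_{j=0}^{k-1}e_j^{-2}.\tag{3.6}$$

Next let $1\le i\le r$. On unit vectors orthogonal to the $i-1$ vectors $v_{k-i+2},\ldots,v_k$, the quadratic form of $W_k$ is at most $(k+2)e_{k-i+1}^{-2}$. By the Courant–Fischer theorem, this number bounds the $i$th largest eigenvalue of $W_k$. Hence

$$\det W_k\le(k+2)^r\prod_{j=k-r+1}^ke_j^{-2}.\tag{3.7}$$

Take logarithms in (3.6) and (3.7) and cancel the common terms. With a constant $c=c(r,A)$, we get

$$\lambda_k\ge\lambda_0+\sum_{j=0}^{k-r}\lambda_j-ck^2\qquad(k\ge r).\tag{3.8}$$

Choose $k_1\ge r$ such that $\sum_{j=0}^{k-r}j^2\ge(c+1)k^2$ for all $k>k_1$. By (1.3), $\sum_{j=0}^{k-r}\rho_r^j=\rho_r^k-\rho_r^{r-1}$. If $k>k_1$ and (3.5) holds for the smaller indices, then (3.8) yields

$$\lambda_k\ge\lambda_0+\mu(\rho_r^k-\rho_r^{r-1})+k^2\ge\mu\rho_r^k+k^2 .\qquad\square$$

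We apply the lemma twice, first in $\mathbb R^m$ and then in the range of the limiting Jacobian.

**Theorem 3.4.** *Let (A1) hold, and let $z_0\in\operatorname{int}(\Omega)$ be sufficiently close to $x^*$. With either rule, if the algorithm does not stop at a solution, then all $z_k$ lie in $\mathscr B_{R/2}(x^*)$ and converge to a point $\bar x\in X^*$. Moreover, for some $\mu>0$,*

$$e_k\le\exp(-\mu\rho_m^k-k^2),\qquad\|z_k-\bar x\|=O\big((k+1)e_k\big).\tag{3.9}$$

**Proof.** Take $A$ from Lemma 3.2, and $k_1$ from Lemma 3.3 with $r=m$. Choose $\mu>0$ so large that

$$K\exp(-\mu)\sum_{j\ge0}(j+1)\exp(-j^2)\le R/4.$$

Let $z_0\in\mathscr B_{R/4}(x^*)$ be so close to $x^*$ that $\log(1/e_0)\ge\mu\rho_m^{k_1}+k_1^2$. Since $e_k$ is nonincreasing, (3.5) with $r=m$ then holds for $k\le k_1$.

Suppose that $z_0,\ldots,z_k\in\mathscr B_{R/2}(x^*)$. Lemmas 3.2 and 3.3 give the first bound in (3.9) up to index $k$. By Lemma 3.1,

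$$\|z_{k+1}-z_0\|\le\sum_{j\le k}\Delta_j\le R/4,$$

so $z_{k+1}\in\mathscr B_{R/2}(x^*)$. By induction, all points remain in this ball and the first bound holds for all $k$. As $\sum\Delta_j<\infty$ and $e_k\to0$, both $x_k$ and $z_k$ converge to a solution $\bar x$.

The Gram matrix of the $m+1$ unit vectors $v_k,\ldots,v_{k+m}$ is singular. By Gershgorin's theorem, $|v_i^{\mathrm T}v_{j+1}|\ge1/m$ for some $k\le i\le j<k+m$. Then (3.4) gives

$$e_{k+m}\le mA(k+m)^5e_k^2,$$

which is at most $e_k/2$ for large $k$. Consequently,

$$\|x_k-\bar x\|\le K\sum_{j\ge k}(j+1)e_j=O\big((k+1)e_k\big).$$

Finally, if $z_k\ne x_k$, then $e_k=e_{k-1}$ and $\|z_k-x_k\|\le Kke_k$. This proves the second bound. □

**Theorem 3.5.** *In the situation of Theorem 3.4, let $r=\operatorname{rank}V(\bar x)$. Then $r\ge1$, and there is $\mu'>0$ such that*

$$\|H(z_k)\|+\|z_k-\bar x\|\le\exp(-\mu'p^k)\quad\text{for all large }k,$$

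*where $p=\rho_r$. If (A2) holds and rule II is used, the same is true with $p=\max\{1+a,\rho_r\}$.*

**Proof.** By Lemma 3.2 and (3.9), it suffices to prove such a bound for $e_k$. Let $\Pi$ be the orthogonal projector onto the range of $V(\bar x)$. By (3.1),

$$\|(I-\Pi)y_i\|\le\|y_i-V(\bar x)(z_i-\bar x)\|\le L\|z_i-\bar x\|^2.$$

Dividing by $\sigma_i\ge e_i$ and using (3.9), we obtain

$$\|(I-\Pi)v_i\|=O\big((i+1)^2e_i\big).$$

Hence there is $j_0$ such that $\|\Pi v_j\|\ge1/2$ for $j\ge j_0$. In particular, $r\ge1$. Moreover,

$$|(\Pi v_i)^{\mathrm T}\Pi v_{j+1}|\le|v_i^{\mathrm T}v_{j+1}|+\|(I-\Pi)v_i\|.$$

Since $e_{j+1}\le e_j$, the shifted sequences $e_{j_0+j}$ and $\Pi v_{j_0+j}$ satisfy (3.4) with a larger constant $A$. These vectors lie in a space of dimension $r$.

By (3.9), $\log(1/e_{j_0+k})>k^2$ for all $k\ge0$. The finitely many initial conditions of Lemma 3.3 therefore hold for the shifted sequence with a sufficiently small $\mu$. The lemma proves the assertion for $p=\rho_r$.

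Now assume (A2) and rule II. Only $a>0$ needs to be considered. For $k\ge k_0$ we have $\bar d_k\in\mathscr C_k$, so

$$\|H(x_k)+M(x_k)d_k\|\le\|H(x_k)+M(x_k)\bar d_k\|\le c_M\kappa e_k^{1+a}+L\kappa^2e_k^2.$$

Therefore, for some $C\ge1$,

$$e_{k+1}\le\|H(x_k)+M(x_k)d_k\|+c_Me_k^a\Delta_k+\Lambda e_k\Delta_k+L\Delta_k^2\le C(k+1)^2e_k^{1+a}.$$

With $\lambda_k=\log(1/e_k)$, this gives, for $k\ge j\ge k_0$,

$$\frac{\lambda_k}{(1+a)^{k-j}}\ge\lambda_j-\sum_{i\ge0}\frac{\log\big(C(j+i+1)^2\big)}{(1+a)^{i+1}}.$$

The sum is $O(\log(j+2))$, while $\lambda_j\ge j^2$. For a fixed large $j$ the right-hand side is positive, which proves the assertion for $p=1+a$ as well. □

## 4. The lower bound

A *deterministic method* is any rule that selects $z_k\in\Omega$ from $z_0$ and the replies to the preceding evaluations. It may know $\Omega$, $a$, $r$ and the constants in (A1) and (A2). Its memory and computation are unrestricted. A method that stops is regarded as repeating its last point.

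**Theorem 4.1.** *Let $1\le r\le\min\{m,n\}$, $a\in[0,1]$ and $0<\varepsilon\le1/2$, and suppose that $\mathscr B_\varepsilon(z_0)\subset\operatorname{int}(\Omega)$. For every deterministic method started at $z_0$, there are $H\in C^2(\mathbb R^n,\mathbb R^m)$ and a matrix function $M$ with the following properties.*

(a) *There is a solution $x^*\in\mathscr B_\varepsilon(z_0)$, and the Jacobian has rank $r$ everywhere. Assumptions (A1) and (A2) hold on all of $\Omega$ with $\kappa=2$ and $L=c_M=\varepsilon$.*

(b) *With $p=\max\{1+a,\rho_r\}$ and a constant $C=C(r,a,\varepsilon)$,*

$$2\operatorname{dist}(z_k,X^*)\ge\|H(z_k)\|\ge\exp(-Cp^k)\qquad\text{for all }k\ge0.$$

*If the evaluations do not return the gradient, the same holds with $p=\max\{1+a,\rho_{r+1}\}$.*

The last statement is in the spirit of the classical results on secant methods [7]. Together with Theorem 3.5, it shows that the exact gradient strictly raises the attainable order whenever $1+a<\rho_r$.

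**Proof.** Put $s=r$ if gradients are returned, and $s=r+1$ otherwise. We construct $F:\mathbb R^r\to\mathbb R^r$ and take

$$H(x)=(F(\xi),0),$$

where $\xi$ consists of the first $r$ coordinates of $x-z_0$. Let $\xi_k$ correspond to $z_k$.

The map $F$ will be the limit of the sequence $F_0=\mathrm{id}$, $F_{k+1}=\Phi_k\circ F_k$. Each $\Phi_k$ is a small deformation of the residual space, chosen after $z_k$ is known. The reply at $z_k$ consists of

$$y_k=F_{k+1}(\xi_k),\qquad F_{k+1}'(\xi_k)^{\mathrm T}y_k,\qquad F_{k+1}'(\xi_k),\tag{4.1}$$

padded with zeros, with the gradient omitted if $s=r+1$. If $z_k$ was evaluated before, the earlier matrix is returned again.

*Step 1: scales.* Fix a smooth $\chi:\mathbb R^r\to[0,1]$ with $\chi(y)=1$ for $\|y\|\le1/2$ and $\chi(y)=0$ for $\|y\|\ge1$. Let $c\in(0,1/2]$ be a constant to be chosen in Step 4. Put $U_j=2^{-j-s}$ for $-s\le j\le-1$. For $k\ge0$, put

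$$R_k=U_{k-s},\qquad t_k=c\,2^{-k}\min\{R_k,U_{k-1}^a\},\qquad U_k=\tfrac12t_kU_{k-1}.\tag{4.2}$$

Then $t_k\le1/2$, $U_{j+1}\le U_j/2$ for all $j\ge-s$, and $U_{k-1}\le R_k\le1$.

*Step 2: the deformations.* Starting with $b_{-1}=0$, we construct vectors $b_k\in\mathbb R^r$ so that, after reply $k$,

$$\|y_j\|\ge U_j\qquad(0\le j\le k),\tag{4.3}$$

$$\|b_k\|\le1/U_k,\qquad b_k^{\mathrm T}y_j=1\ \text{ whenever }0\le j\le k\text{ and }\|y_j\|<R_{k+1}.\tag{4.4}$$

Thus the smallest residuals lie on a hyperplane at distance at least $U_k$ from the origin.

Assume (4.3) and (4.4) for $k-1$, and write $b=b_{k-1}$. Choose a unit vector $w$ orthogonal to all earlier residuals $y_j$ with $k-r<j<k$. This is possible because there are at most $r-1$ of them. Define

$$\Phi_k(y)=y+2\theta U_k\,(1-b^{\mathrm T}y)\,\chi(y/R_k)\,w,\tag{4.5}$$

where $\theta\in\{-1,0,1\}$ is chosen as follows. Let $\hat y=F_k(\xi_k)$.

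If $\|\hat y\|\ge R_k/2$, take $\theta=0$ and $b_k=b$. Then $\|y_k\|\ge R_{k+1}\ge U_k$, and (4.3) and (4.4) hold for $k$.

If $\|\hat y\|<R_k/2$, put $\tau=1-b^{\mathrm T}\hat y$ and choose $\theta=\pm1$ with $\theta\tau\,w^{\mathrm T}\hat y\ge0$. Then $y_k=\hat y+2\theta U_k\tau w$. Since $2U_k\|b\|\le t_k$,

$$|w^{\mathrm T}y_k|\ge2U_k|\tau|,\qquad|1-b^{\mathrm T}y_k|\le(1+t_k)|\tau|.$$

Set $b_k=b+\gamma w$, where $\gamma=(1-b^{\mathrm T}y_k)/(w^{\mathrm T}y_k)$ if $\tau\ne0$, and $\gamma=0$ if $\tau=0$. Then $b_k^{\mathrm T}y_k=1$ and

$$\|b_k\|\le\frac{t_k}{2U_k}+\frac{1+t_k}{2U_k}\le\frac1{U_k}.$$

These two facts imply $\|y_k\|\ge U_k$. If $j<k$ and $\|y_j\|<R_{k+1}$, then (4.3) forces $j>k+1-s\ge k-r$. Hence $w^{\mathrm T}y_j=0$ and $b_k^{\mathrm T}y_j=b^{\mathrm T}y_j=1$. So (4.3) and (4.4) again hold for $k$.

*Step 3: earlier residuals and gradients are preserved.* Let $j<k$. If $\|y_j\|\ge R_k$, then $\Phi_k(y_j)=y_j$ and $\Phi_k'(y_j)=I$.

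If $\|y_j\|<R_k$, then $b^{\mathrm T}y_j=1$, so again $\Phi_k(y_j)=y_j$. When $s=r$, (4.3) also gives $j>k-r$, and thus $w^{\mathrm T}y_j=0$. The range of $\Phi_k'-I$ lies in the span of $w$, so $\Phi_k'(y_j)^{\mathrm T}y_j=y_j$.

By induction and the chain rule, $F_{k+1}(\xi_j)=y_j$. When $s=r$, we also have

$$F_{k+1}'(\xi_j)^{\mathrm T}y_j=F_k'(\xi_j)^{\mathrm T}\Phi_k'(y_j)^{\mathrm T}y_j=F_k'(\xi_j)^{\mathrm T}y_j .$$

*Step 4: the limit problem.* On $\mathscr B_{R_k}(0)$, the affine function $U_{k-1}(1-b^{\mathrm T}y)$ has modulus at most $2R_k$, and its gradient has norm at most one. Recall that $2U_k=t_kU_{k-1}$. Hence there is $C_\chi\ge2$, depending only on $\chi$, such that $\Psi_k=\Phi_k-\mathrm{id}$ satisfies

$$\|\Psi_k\|\le C_\chi t_kR_k,\qquad\|\Psi_k'\|\le C_\chi t_k,\qquad\|\Psi_k''\|\le C_\chi t_k/R_k$$

everywhere. By (4.2), all three bounds are at most $C_\chi c2^{-k}$.

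Let $\|\cdot\|_{C^2}$ be the largest of the supremum norms of a map and its first two derivatives. As long as $\|F_k-\mathrm{id}\|_{C^2}\le1$, the chain rule gives

$$\|F_{k+1}-F_k\|_{C^2}=\|\Psi_k\circ F_k\|_{C^2}\le5C_\chi c2^{-k}.$$

Take $c=\varepsilon/(10C_\chi)$. By induction this estimate holds for all $k$, and $F_k$ converges in $C^2$ to a map $F$ with $\|F-\mathrm{id}\|_{C^2}\le\varepsilon$. By Step 3, $F$ reproduces all residuals and gradients that were returned. For the matrices, (4.2) and (4.3) give

$$\|F'(\xi_j)-F_{j+1}'(\xi_j)\|\le\sum_{k>j}2C_\chi t_k\le\varepsilon U_j^a\le\varepsilon\|y_j\|^a.$$

Define $M$ to be the returned matrix at evaluated points, and $M=V$ elsewhere. Then (A2) holds, and the method applied to the fixed pair $(H,M)$ generates exactly the points $z_k$.

Since $\|F'-I\|\le1/2$, the Jacobian of $H$ has rank $r$ and norm at most $3/2$. By the contraction principle, $F$ has a unique zero $\xi^*$. It satisfies $\|\xi^*\|\le\varepsilon$ and $\|F(\xi)\|\ge\frac12\|\xi-\xi^*\|$. Put $x^*=z_0+(\xi^*,0)$. Replacing the first $r$ coordinates of any $x\in\Omega$ by those of $x^*$ gives a solution in the box, so the error bound holds with $\kappa=2$. This proves (a) and the first inequality in (b).

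*Step 5: the rate.* Put $\ell_k=\log(1/U_k)$ and $p=\max\{1+a,\rho_s\}$. By (4.2),

$$\ell_k=\ell_{k-1}+\max\{\ell_{k-s},a\ell_{k-1}\}+\log(2^{k+1}/c).$$

We have $p^{-1}+p^{-s}\le1$ and $(1+a)p^{-1}\le1$. Therefore $B_k=\max_{-s\le j\le k}\ell_jp^{-j}$ satisfies

$$B_k\le B_{k-1}+p^{-k}\log(2^{k+1}/c).$$

The increments are summable, so $\ell_k\le Cp^k$. Together with (4.3), this proves (b). □

Theorems 3.5 and 4.1 combine as follows.

**Corollary 4.2.** *Let $1\le r\le\min\{m,n\}$ and $a\in[0,1]$. Consider the problems that satisfy (A1) and (A2) and whose Jacobian has rank at most $r$ on $X^*\cap\mathscr N$. The largest R-order per evaluation that a deterministic method can guarantee locally on this class is $\max\{1+a,\rho_r\}$.*

## 5. The local convergence of the affine scaling method

We return to (1.2), with $M_k=M(x_k)$ and the more general parameter

$$\nu_k=\eta\|g(x_k)\|^\delta,\qquad\eta>0,\quad0<\delta\le1.\tag{5.1}$$

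In this section $x_k$ denotes the iterates of that method. The choice in [14] is $\delta=1$.

The local theory of [14] assumes a nondegenerate solution. Since $g$ vanishes at a solution, this means $x^*\in\operatorname{int}(\Omega)$. We need only two facts about the method. First, $D_k$ and $D_k^{-1}$ are bounded near an interior point, and $D_k=I$ if $\Omega=\mathbb R^n$. Second, its nonmonotone line search takes the unit step whenever

$$x_k+d_k\in\operatorname{int}(\Omega),\qquad h(x_k+d_k)\le h(x_k)+\beta g(x_k)^{\mathrm T}d_k,\tag{5.2}$$

where $\beta\in(0,\frac12)$ is fixed.

**Theorem 5.1.** *Let (A1) and (A2) hold with $x^*\in\operatorname{int}(\Omega)$, and let $\delta<2a$. If $x_0$ is sufficiently close to $x^*$, then iteration (1.2) with parameter (5.1) takes unit steps and either reaches a solution or converges to one. Moreover,*

$$\|H(x_{k+1})\|=O\big(\|H(x_k)\|^{1+a-|a-\delta|}\big).$$

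**Proof.** Consider a point $x$ near $x^*$ with $e=\|H(x)\|>0$, and omit the argument $x$. All estimates below are uniform as $x\to x^*$.

Let $\bar d$ lead from $x$ to a nearest solution. By (3.1), $-g^{\mathrm T}\bar d\ge e^2-L\kappa^2e^3$. Since $\|\bar d\|\le\kappa e$, near $x^*$ we have

$$\|H\|/(2\kappa)\le\|g\|\le\Lambda\|H\|.\tag{5.3}$$

Thus $\nu$ lies between two positive multiples of $e^\delta$. In particular, $e=O(\nu)$ and $e^{2a}=o(\nu)$.

Put $E=M-V$ and $B=M^{\mathrm T}M+\nu D^2$. The direction is

$$d=-B^{-1}M^{\mathrm T}H+B^{-1}E^{\mathrm T}H.$$

The first summand minimizes $\|H+Md'\|^2+\nu\|Dd'\|^2$ over $d'$. At $d'=\bar d$ this function is $O((e^{2a}+\nu)e^2)=O(\nu e^2)$, so the first summand is $O(e)$. The second is $O(e^{1+a}/\nu)$. Hence

$$\|d\|=O(e+e^{1+a}/\nu)=O(e^a).\tag{5.4}$$

Set $\zeta=(\nu+e^{2a}/\nu)e$, so that $\zeta=O(e^{1+a-|a-\delta|})=o(e)$. We have $2e^{1+a}\le\zeta$. By (5.4) and $e=O(\nu)$, the quantities $\nu\|d\|$, $e^a\|d\|$ and $\|d\|^2$ are all $O(\zeta)$. With $H^+=H(x+d)$, it follows that

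$$H^+=H+Md+O(\zeta),\qquad M^{\mathrm T}(H+Md)=E^{\mathrm T}H-\nu D^2d=O(\zeta).$$

So $M^{\mathrm T}H^+=O(\zeta)$. Applying (5.3) at $x+d$ gives

$$\frac{\|H^+\|}{2\kappa}\le\|V(x+d)^{\mathrm T}H^+\|\le O(\zeta)+\|V(x+d)-M\|\,\|H^+\|.$$

The last coefficient tends to zero, and therefore $\|H^+\|=O(\zeta)$.

Furthermore, $h(x+d)=o(e^2)$ and

$$g^{\mathrm T}d=H^{\mathrm T}\big(H^+-H+O(\|d\|^2)\big)=-(1+o(1))e^2.$$

Since $\beta<1/2$ and $d\to0$, (5.2) holds near $x^*$. Each step there at least halves the residual and has length $O(e^a)$. The total displacement is thus $O(\|H(x_0)\|^a)$. For $x_0$ close enough to $x^*$, the iterates remain in the region where these estimates hold, and they converge to a solution. □

**Theorem 5.2.** *Let $H(x)=(x)_1$, the first coordinate of $x$, on $\Omega=\mathbb R^2$. For every $a\in[0,1]$ and all $\delta,\eta,\beta$ as above, there is a matrix function $M$ satisfying (A2) for which the following holds whenever $|H(x_0)|$ is small and nonzero.*

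(a) *If $\delta<2a$, then $|H(x_{k+1})|/|H(x_k)|^{1+a-|a-\delta|}$ has a positive finite limit.*

(b) *If $\delta\ge2a$, then $|H(x_{k+1})|/|H(x_k)|$ has a limit in $(0,1)$.*

**Proof.** Write $t=(x)_1$ and take $M=(1,\omega)$, with $\omega$ depending on $t$. Then $g=(t,0)^{\mathrm T}$ and $\nu=\eta|t|^\delta$. Solving (1.2) gives

$$H(x+d)=t\,\frac{\nu+\omega^2-\omega^2/\nu}{1+\nu+\omega^2}.\tag{5.5}$$

For (a), let $\omega=2\eta|t|^a$. By Theorem 5.1, unit steps are taken and $t\to0$. The numerator in (5.5) is

$$\eta|t|^\delta+4\eta^2|t|^{2a}-4\eta|t|^{2a-\delta}.$$

It is asymptotic to a nonzero multiple of $|t|^{a-|a-\delta|}$, also when $a=\delta$.

For (b), fix $\vartheta\in(0,1-2\beta)$ and let $\omega=\sqrt{\vartheta\nu}$. Assumption (A2) holds for $|t|\le1$ because $\delta/2\ge a$. As $t\to0$, (5.5) gives $H(x+d)/t\to-\vartheta$. After division by $t^2$, the two sides of the inequality in (5.2) tend to $\vartheta^2/2$ and $\frac12-\beta(1+\vartheta)$. The first is smaller because $\vartheta<1-2\beta$. Hence unit steps are taken for small $|t|$, and the residual converges linearly with ratio $\vartheta$. □

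For the parameter of [14], the worst-case order is therefore $2a$ when $a>1/2$. At $a=1$ this agrees with the known quadratic rate for exact Jacobians [5]. Within the family (5.1), the order $1+a$ is guaranteed only by the choice $\delta=a$, which requires knowing the accuracy in advance. The algorithm of Section 2 reaches $\max\{1+a,\rho_r\}$ without this knowledge.

Our results count evaluations in exact arithmetic and do not address numerical stability. The lower bound does not cover randomized methods, or classes of maps with more than two continuous derivatives.
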